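\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{A dimension-dependent convergence rate for uniformly parabolic
switching systems with an obstacle and constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of a Bellman variational inequality by Huang's
variant switching system, for which the known error bound is of order
$k^{1/3}$ in the switching cost $k$. Let the coefficients be constant and
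uniformly parabolic, and let the data be bounded and Lipschitz for the
parabolic distance. In dimension $n\ge3$ we prove an error bound of order
$k^{(n+2)/(3n+2)}$, and we construct systems with two diffusion modes which
show that no larger exponent holds throughout this class. In dimension two
the critical exponent is $1/2$. The dependence on the dimension is caused by
the obstacle: when it is inactive, the error is $O(k^{1/2})$ in every
dimension. The examples rest on the anomalous decay exponent of the Bellman
equation, and the upper bound on a mollification whose scale varies from
point to point.
\end{abstract}

\section{Introduction}

This paper continues the study of the variant switching system introduced by
Huang \cite{Huang}. Let $Q_T=[0,T)\times\R^n$, $\I=\{1,\dots,m\}$ and
\[
A_i\phi=\partial_t\phi+\tfrac12\tr(a_i\partial_{xx}\phi)+b_i\cdot\partial_x\phi,
\qquad i\in\I.
\]
An optimal control and stopping problem with running costs $L_i$ leads to the
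variational inequality
\begin{equation}\label{VI}
\max\Big\{\max_{i\in\I}(-A_iu-L_i),\,u-f\Big\}=0\ \text{ in }Q_T,
\qquad u(T,\cdot)=U.
\end{equation}
The variant switching system regards stopping as an extra mode and charges
$k>0$ for each change of mode:
\begin{equation}\label{SW}
\begin{cases}
\max\{-A_iv_i-L_i,\ v_i-\mathcal M_i^kv\}=0,\quad i\in\I,\\
\max\{v_{m+1}-f,\ v_{m+1}-\mathcal M_{m+1}^kv\}=0,
\end{cases}
\text{ in }Q_T,\qquad v_i(T,\cdot)=U,\quad i\in\bar\I.
\end{equation}
Here $\bar\I=\I\cup\{m+1\}$ and
$\mathcal M_i^kv=\min_{j\in\bar\I,\,j\ne i}(v_j+k)$. For the modes obtained
from a convex and coercive Hamiltonian, Proposition 3.5 of \cite{Huang} gives
\begin{equation}\label{third}
0\le v_i-u\le Ck^{1/3},
\end{equation}
with $C$ independent of $m$. The proof does not use the special form of the
modes. This estimate is the reason why one of the error bounds for the
splitting scheme in \cite{Huang} has order $1/10$ while the other has order
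$1/4$.

We ask how far \eqref{third} can be improved. Our main results concern
constant, uniformly parabolic coefficients, with bounded data $f,U$ that are
Lipschitz in $x$ and $\frac12$-H\"older in $t$. Put
\[
\beta(\nu)=\frac{\nu+2}{3\nu+2}.
\]
This function is decreasing, equals $1/2$ at $\nu=2$, and tends to $1/3$ at
infinity. For $n\ge3$ we prove that
\[
0\le v_i-u\le Ck^{\beta(n)},
\]
and for $n\le2$ we obtain every exponent below $1/2$
(Theorem~\ref{upper}). In the other direction, take any such system with
$b_i=0$, $L_i=0$ and at least two different matrices $a_i$. We construct one
obstacle for which
\[
\sup_{\bar Q_T}(v_i-u)\ge ck^{\beta(\alpha)}\quad\text{for all small }k
\]
(Theorem~\ref{lower}). The number $\alpha<n$ is the anomalous decay exponent
of the Bellman equation, and it is close to $n$ when the matrices are close
to the identity. Hence $\beta(n)$ is the critical exponent of the class for
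every $n\ge2$ (Corollary~\ref{sharp}). In dimension three it equals $5/11$.
In particular, no exponent above $1/3$ is valid in all dimensions, even for
two heat operators without running costs.

The exponent has the following informal explanation. Let the obstacle have
wells of depth and radius $r$, spaced $\delta$ apart in space and $\delta^2$
apart in time. A controller who switches freely reaches a well of the next
time layer with probability about $(r/\delta)^\alpha$. If this equals
$\delta^2$, her total gain is of order $r$. Since $\alpha<n$, she loses most
of it unless she steers in every layer, which costs about $k\delta^{-2}$.
The two amounts balance when $r=k^{\beta(\alpha)}$.

The main difficulty is to show that no other obstacle does worse than
$k^{\beta(n)}$. The proof of \eqref{third} mollifies $v_1$ at a single scale
$\e$, at the price $\e+k\e^{-2}$. We use all dyadic scales at once, with
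weights depending on $(t,x)$. Fine scales are used only where the mollified
functions are strict subsolutions, and this strictness absorbs both the term
$k\e^{-2}$ and the derivatives of the weights.

The closest earlier work, besides \cite{Huang}, is that of Barles and
Jakobsen \cite[Theorem 2.3]{BJ}. They proved \eqref{third} without an
obstacle, combining Krylov's regularization \cite{Krylov00} with an argument
that they attribute to P.-L. Lions. The approximation itself goes back to
Evans and Friedman \cite{EF}. It is used numerically in \cite{RF} and
extended to variational inequalities with jumps in \cite{DRZ}, and a bound of
order $1/3$ also appears in the recent paper \cite{HJ}. Faster expansions are
known in particular smooth models with small fixed costs \cite{Dixit,AMS}.
We know of no earlier switching rate that depends on the dimension. Our
examples use the self-similar solutions of Kamin, Peletier and V\'azquez
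\cite{KPV} and Armstrong and Trokhimtchouk \cite{AT}. The idea of periodic
holes of critical size comes from homogenization \cite{CM,CL}. The upper
bound uses Richardson extrapolation, a Littlewood--Paley decomposition and a
truncation in the manner of Hedberg \cite{Hedberg}.

Section 2 collects the assumptions and known facts, and Section 3 proves the
upper and lower bounds. Section 4 contains two elementary complements. For
constant, uniformly parabolic coefficients and an inactive obstacle, the
error is $O(k^{1/2})$. For the variable-coefficient semilinear class of
\cite{Huang}, estimate \eqref{third} cannot be improved uniformly in $m$.
Section 5 concludes, and the appendix proves a technical lemma.

\section{The variant switching system}

For $z=(t,x)$ let $\|z\|=|t|^{1/2}+|x|$. We write
\[
|\phi|_0=\sup|\phi|,\qquad
|\phi|_1=|\phi|_0+\sup_{z\ne z'}\frac{|\phi(z)-\phi(z')|}{\|z-z'\|}.
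\]

\begin{assumption}\label{A}
(i) We have $a_i=\sigma_i\sigma_i^T$ and
$|\sigma_i|_1,|b_i|_1,|L_i|_1,|f|_1,|U|_1\le M$. Moreover,
$f(T,\cdot)\ge U$.

(ii) The coefficients $\sigma_i,b_i,L_i$ are constant, and $a_i\ge M^{-1}I$.
\end{assumption}

The letters $C,c$ denote positive constants that may change from line to
line and never depend on $k$. We use the following known facts; see
\cite[Theorems 4.4 and 4.5]{Huang} for \eqref{SW} and \cite{Jakobsen} for
\eqref{VI}.

\begin{proposition}\label{known}
Under Assumption \ref{A}(i), problems \eqref{VI} and \eqref{SW} have unique
bounded viscosity solutions, and $|u|_1,|v_i|_1\le C(n,M,T)$. For both
problems, a bounded subsolution lies below a bounded supersolution if it does
so at time $T$.
\end{proposition}

Since $(u,\dots,u)$ is a subsolution of \eqref{SW}, we have $u\le v_i$. The
system also gives $|v_i-v_j|\le k$ and $v_i\le f+k$.

If the coefficients are constant and $\phi$ is continuous, mollification
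shows that the inequality $A_i\phi+L_i\ge0$ has the same meaning in the
viscosity and distributional senses. We pass freely between the two.

\section{Convergence rate of the switching approximation}

\subsection{Upper bound for the switching error}

In this subsection Assumption \ref{A} holds, $0<k\le1$, and $\nu$ is a real
number with
\begin{equation}\label{nu}
\nu\ge n,\qquad \nu>2.
\end{equation}
The constants $C,c$ depend only on $n,\nu,M,T$.

We first extend $v_1,\dots,v_m$ to $\R^{1+n}$. With $\varrho_\e$ a standard
mollifier in $x$, set for $s>0$
\[
v_i(T+s,\cdot)=U*\varrho_{\sqrt s}+C'(\sqrt s+s),\qquad
v_i(-s,\cdot)=v_i(0,\cdot)*\varrho_{\sqrt s}-C'(\sqrt s+s).
\]
The mollified terms have bounded gradient in $x$, and their derivatives
$\partial_s$ and $\partial_{xx}$ are $O(s^{-1/2})$. For large $C'$ we
therefore have $A_iv_i+L_i\ge0$ when $t<0$ or $t>T$. As $v_i$ is continuous,
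no singular term arises at $t=0$ or $t=T$. Thus, on all of $\R^{1+n}$,
\begin{equation}\label{global}
\mu_i:=A_iv_i+L_i\ge0,\qquad |v_i-v_j|\le k,\qquad
|v_i(z)-v_i(z')|\le C(\|z-z'\|+\|z-z'\|^2).
\end{equation}

Next we measure the size of $\mu_i$ at each scale. Let $\e_j=2^{-j}$, and for
a kernel $\Theta$ write
$\Theta_j(t,x)=\e_j^{-n-2}\Theta(t/\e_j^2,x/\e_j)$. Let
\[
K(t,x)=c_K(1+t^2+|x|^4)^{-(n+7)/4},\qquad \int K=1.
\]
Each derivative of $K$ is bounded by a multiple of $K$, and
$\int\|z\|^4K(z)\,dz<\infty$. For $j\ge0$ define
\[
g_{i,j}=K_j*\mu_i=(A_iK_j)*v_i+L_i,
\]
where the equality follows by cutting off $K_j$ at infinity. Then
\begin{equation}\label{gprop}
\begin{gathered}
0\le g_{i,j}\le C\e_j^{-1},\qquad
\e_j^{n+2}g_{i,j}\le\e_l^{n+2}g_{i,l}\quad(l\le j),\\
g_{i,j}(z')\le Cg_{i,j}(z)\quad(\|z-z'\|\le\e_j).
\end{gathered}
\end{equation}
The first bound follows from \eqref{global} and $\int A_iK_j=0$. The other
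two hold for the kernels $K_j$ themselves.

Below, $D$ stands for one of $\partial_x,\partial_{xx},\partial_t$, and $d$
for its parabolic order, which is $1,2,2$ respectively. Fix a smooth
probability density $\rho$ supported in $\{\|z\|\le1\}$ and put
$g_j=\rho_j*\min_{i\in\I}g_{i,j}$. By \eqref{gprop},
\begin{equation}\label{gsmooth}
c\min_i g_{i,j}\le g_j\le C\min_i g_{i,j},\qquad |Dg_j|\le C\e_j^{-d}g_j.
\end{equation}
Finally, set
\[
h_0=1,\qquad h_j=g_j+\tfrac14h_{j-1}\quad(j\ge1),\qquad
\omega_j=(\e_j^{\nu+2}h_j)^{1/(\nu+1)}.
\]
These functions satisfy
\begin{equation}\label{omega}
\begin{gathered}
0<\omega_j\le C\e_j,\qquad
\omega_j\le2^{(\nu+4)/(\nu+1)}\omega_{j+1},\\
|D(\omega_j^{-1})|\le C\e_j^{-d}\omega_j^{-1},\qquad
\omega_j\le C\omega_l\quad(l\le j).
\end{gathered}
\end{equation}
The first three follow from $h_j\le C\e_j^{-1}$, $h_{j+1}\ge h_j/4$ and
$|Dh_j|\le C\e_j^{-d}h_j$. For the last one, note that $g_l\le Ch_l$, so that
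\[
h_j=4^{l-j}h_l+\sum_{q=l+1}^j4^{q-j}g_q\le C(\e_l/\e_j)^{n+2}h_l,
\]
and use $\nu\ge n$.

We mollify $v_1$ with a kernel whose spatial second moments vanish:
\[
R_j=\tfrac43K_j-\tfrac13K_{j-1},\qquad V_j=R_j*v_1,\qquad j\ge1.
\]
The following estimates are proved in the appendix.

\begin{lemma}\label{moll}
For all $j\ge1$ and $i\in\I$,
\begin{gather}
A_iV_j+L_i\ge\tfrac43g_{i,j}-\tfrac13g_{i,j-1}-Ck\e_j^{-2},\label{m1}\\
|V_j-V_{j+1}|+\e_j|\partial_x(V_j-V_{j+1})|\le C(\e_j^2h_j+k),\label{m2}\\
|V_j-v_1|\le C(\omega_j+k).\label{m3}
\end{gather}
\end{lemma}

We now combine the $V_j$ into an approximate subsolution for all modes at
once.

\begin{proposition}\label{common}
There is a function $w\in C^2(\R^{1+n})$ such that
\[
|w-v_1|\le Ck^{\beta(\nu)},\qquad
A_iw+L_i\ge-Ck^{\beta(\nu)}\quad\text{for all }i\in\I.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the weights.} Since $\nu>2$, we can fix
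$\gamma\in(0,\frac12]$ with
\[
\theta:=2^{\gamma+(\nu+4)/(\nu+1)}<4.
\]
An integer $\ell\ge1$ and a number $B\ge1$ will be chosen in Step 3. Until
then, no constant depends on them. Put
\[
\delta=\tfrac12k^{\nu/(3\nu+2)},\qquad r=Bk^{\beta(\nu)},
\]
so that
\begin{equation}\label{balance}
k\delta^{-2}\le4r,\qquad r^{\nu+1}\delta^{-\nu}\ge Bk.
\end{equation}
For $j\ge1$ let $j'=(j-\ell)^+$ and
\[
\tau_j=\min\{\e_j/\delta,\delta/\e_j\}^\gamma,\qquad
p_j=\frac{r\tau_j}{\omega_{j'}},\qquad S_j=\sum_{l=1}^jp_l,\qquad S_0=0.
\]
By \eqref{omega} and $\omega_0=1$,
\[
p_1\le r,\qquad p_{j+1}\le\theta p_j,\qquad
p_l\le C(\e_l/\e_j)^\gamma p_j\quad(l\le j),\qquad
|Dp_j|\le C2^{-\ell}\e_j^{-d}p_j.
\]
In the last bound we used that $p_j$ is constant for $j\le\ell$. Since
$\gamma<1$, summation gives
\begin{equation}\label{DS}
|DS_j|\le C2^{-\ell}\e_j^{-d}p_j.
\end{equation}
Also $p_j\to\infty$ uniformly as $j\to\infty$, because $\omega_j\le C\e_j$.

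Define
\[
\Pi_j=1-\big((1-S_j)^+\big)^3,\qquad \chi_j=\Pi_j-\Pi_{j-1},\qquad
w=\sum_{j\ge1}\chi_jV_j.
\]
The $\chi_j$ are nonnegative $C^2$ functions with sum $1$, and only finitely
many are nonzero. The function $S\mapsto1-((1-S)^+)^3$ is concave, so
$\chi_j/p_j$ is nonincreasing in $j$ and at most $3$. Hence
\begin{equation}\label{chi}
\chi_j\le3p_j,\qquad \chi_{j+1}\le\theta\chi_j.
\end{equation}
Where $s=1-S_j>0$, we have $\chi_j=(s+p_j)^3-s^3\ge3s^2p_j+3sp_j^2$.
Elsewhere $D\Pi_j=0$. The chain rule and \eqref{DS} therefore give
\begin{equation}\label{DPi}
|D\Pi_j|\le C2^{-\ell}\e_j^{-d}\chi_j.
\end{equation}
By \eqref{m3}, \eqref{chi} and $\omega_j\le C\omega_{j'}$,
\begin{equation}\label{close}
|w-v_1|\le C\sum_jp_j\omega_j+Ck\le Cr\sum_j\tau_j+Ck\le Cr.
\end{equation}

\emph{Step 2: the differential inequality.} The product rule and summation by
parts yield
\[
A_iw+L_i=\sum_j\chi_j(A_iV_j+L_i)
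+\sum_j\Big[(A_i\Pi_j)(V_j-V_{j+1})
+\partial_x\Pi_j\cdot a_i\partial_x(V_j-V_{j+1})\Big].
\]
Let $\Sigma=\sum_{j\ge1}\chi_jh_j$. By \eqref{m1}, \eqref{m2} and
\eqref{DPi},
\[
A_iw+L_i\ge\sum_j\chi_j\big(\tfrac43g_{i,j}-\tfrac13g_{i,j-1}\big)
-C2^{-\ell}\Sigma-Ck\sum_j\chi_j\e_j^{-2}.
\]
By \eqref{chi} and \eqref{gsmooth}, the first sum equals
\[
\sum_{j\ge1}\big(\tfrac43\chi_j-\tfrac13\chi_{j+1}\big)g_{i,j}
-\tfrac13\chi_1g_{i,0}\ \ge\ c\sum_{j\ge1}\chi_jg_j-Cr.
\]
The recursion for $h_j$ gives
\[
\Sigma=\sum_{j\ge1}\chi_jg_j+\tfrac14\chi_1+\tfrac14\sum_{j\ge1}\chi_{j+1}h_j
\le\sum_{j\ge1}\chi_jg_j+r+\tfrac\theta4\Sigma.
\]
Since $\theta<4$, there is $c_0>0$ such that
\begin{equation}\label{gain}
A_iw+L_i\ge(2c_0-C2^{-\ell})\Sigma-Cr-Ck\sum_j\chi_j\e_j^{-2}.
\end{equation}

\emph{Step 3: the choice of $\ell$ and $B$.} Fix $\ell$ so that the
coefficient of $\Sigma$ in \eqref{gain} is at least $c_0$. Suppose that
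$\e_j<\delta$ and that $\chi_j>0$ at the point considered. Then $j\ge2$ and
$p_{j-1}\le S_{j-1}<1$, so $p_j<4$. By \eqref{omega},
\[
\omega_j\ge4^{-\ell}\omega_{j'}\ge4^{-\ell-1}r(\e_j/\delta)^\gamma.
\]
Put $c_\ell=4^{-(\ell+1)(\nu+1)}$. Since $\gamma(\nu+1)\le\nu$, it follows
from \eqref{balance} that
\[
\e_j^2h_j=\e_j^{-\nu}\omega_j^{\nu+1}
\ge c_\ell r^{\nu+1}\delta^{-\nu}\ge c_\ell Bk.
\]
Separating the scales $\e_j\ge\delta$ and $\e_j<\delta$, we obtain
\[
k\sum_j\chi_j\e_j^{-2}\le k\delta^{-2}+\frac{\Sigma}{c_\ell B}
\le4r+\frac{\Sigma}{c_\ell B}.
\]
For $B$ large, \eqref{gain} now gives $A_iw+L_i\ge-Cr$. Together with
\eqref{close}, this proves the proposition.
\end{proof}

\begin{theorem}\label{upper}
Let Assumption \ref{A} hold, let $\nu\ge n$ and $\nu>2$, and let $0<k\le1$.
Then
\[
0\le v_i-u\le Ck^{\frac{\nu+2}{3\nu+2}}\quad\text{in }\bar Q_T,\quad
i\in\bar\I,
\]
where $C$ depends only on $n,\nu,M,T$. For $n\ge3$ one may take $\nu=n$.
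\end{theorem}

\begin{proof}
Let $w$ be as in Proposition \ref{common}. We have $v_1\le f+k$ and
$v_1(T,\cdot)=U$. Hence, for large $C'$, the function
$w-C'k^{\beta(\nu)}(1+T-t)$ is a bounded subsolution of \eqref{VI} with
terminal value at most $U$. By comparison it lies below $u$. It remains to
use $v_i\le v_1+k\le w+Ck^{\beta(\nu)}$.
\end{proof}

\subsection{Lower bound for the switching error}

In this subsection we take
\begin{equation}\label{pure}
\begin{gathered}
T=1,\qquad U=0,\qquad b_i=0,\qquad L_i=0,\\
a_i\text{ constant and not all equal},\qquad 0<\lambda I\le a_i\le\Lambda I.
\end{gathered}
\end{equation}
Constants may now depend on the matrices $a_i$. Consider the forward equation
\begin{equation}\label{fwd}
\partial_s\Phi=\max_{i\in\I}\tfrac12\tr(a_i\partial_{xx}\Phi),\qquad s>0.
\end{equation}
We use the following result of Armstrong and Trokhimtchouk
\cite[Theorems 1.1 and 1.2, and (3.21)]{AT}. Our $\alpha$ is their
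$2\alpha^+$.

\begin{proposition}\label{selfsim}
There are a unique $\alpha>0$ and a positive continuous function $\varphi$,
unique up to a factor, such that $\varphi(x)\le Ce^{-c|x|^2}$ and
$\Phi(s,x)=s^{-\alpha/2}\varphi(x/\sqrt s)$ is a viscosity solution of
\eqref{fwd}. One has $\alpha\ge n\lambda/\Lambda$. If $\Psi$ is the bounded
solution of \eqref{fwd} with $\Psi(0,x)=(\frac12-|x|)^+$, then
$s^{\alpha/2}\Psi(s,\sqrt s\,x)$ converges locally uniformly to a positive
multiple of $\varphi(x)$ as $s\to\infty$.
\end{proposition}

Under \eqref{pure} we also have
\begin{equation}\label{strict}
\alpha<n;
\end{equation}
compare \cite[Example 3.12]{AT}. Indeed, each distribution
$\partial_s\Phi-\frac12\tr(a_i\partial_{xx}\Phi)$ is nonnegative, and its
integral in $x$ is the derivative of $s^{(n-\alpha)/2}\int\varphi$. If
$\alpha\ge n$, all these distributions vanish. Then
$\tr((a_i-a_j)\partial_{xx}\varphi)=0$ for some $a_i\ne a_j$, and the Fourier
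transform gives $\varphi=0$, a contradiction.

For an integer $N\ge2$ set
\[
\delta=N^{-1/2},\qquad r=\delta^{1+2/\alpha},\qquad
t_l=1-l\delta^2\quad(0\le l\le N),
\]
so that $(r/\delta)^\alpha=\delta^2$. With distances measured by
$\|\cdot\|$, define
\[
f_N(z)=-\big(r-\dist(z,Z_N)\big)^+,\qquad
Z_N=\{t_1,\dots,t_{N-1}\}\times\delta\Z^n.
\]
Then $|f_N|_1\le2$ and $f_N(1,\cdot)=0$. We estimate $u$ and $v_i$ separately
for this obstacle.

\begin{lemma}\label{free}
There is $c_1>0$ such that, for all large $N$, the solution of \eqref{VI}
with obstacle $f_N$ satisfies $u(0,\cdot)\le-c_1r$.
\end{lemma}

\begin{proof}
In the variable $s=1-t$, the function $W=-u$ is a supersolution of
\eqref{fwd}, and $W\ge-f_N\ge0$. By comparison with constants,
$w_l=\inf_xW(t_l,x)$ is nondecreasing in $l$. Suppose that $1\le l\le N-1$
and $w_l\le r/2$. For every $y\in\delta\Z^n$,
\[
W(t_l,x)\ge\max\{w_l,\,r-|x-y|\}\ge w_l+(r/2-|x-y|)^+.
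\]
Comparison and scaling give
\[
W(t_{l+1},x)\ge w_l+r\Psi\big(\delta^2/r^2,(x-y)/r\big).
\]
Given $x$, choose $y$ with $|x-y|\le\sqrt n\,\delta$. Since
$\delta/r\to\infty$, Proposition \ref{selfsim} gives, for large $N$,
\[
w_{l+1}\ge w_l+cr(r/\delta)^\alpha=w_l+cr/N.
\]
Therefore $w_N\ge\min\{r/2,\,cr(N-1)/N\}$.
\end{proof}

\begin{lemma}\label{costly}
For every $\eta>0$ there is $C_\eta$ with the following property. If $N$ is
large enough and $k\ge C_\eta r\delta^2$, the solution of \eqref{SW} with
obstacle $f_N$ satisfies $v_i(0,\cdot)\ge-\eta r$ for all $i\in\bar\I$.
\end{lemma}

\begin{proof}
We construct a subsolution of \eqref{SW}. Let $\zeta$ be smooth and
nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let
$C_0^{-1}$ be the minimum of $\Phi$ on $[2,4]\times\{|x|\le1\}$. Put
\[
F(s,x)=C_0r^{1+\alpha}\zeta(s/r^2)\sum_{y\in\delta\Z^n}\Phi(s,x-y),
\]
with $F=0$ for $s\le0$. Then $F\ge0$ and
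$\partial_sF\ge\frac12\tr(a_i\partial_{xx}F)$ for every $i$. By scaling,
\begin{equation}\label{cover}
F(s,x)\ge r\quad\text{if }2r^2\le s\le4r^2\text{ and }
\dist(x,\delta\Z^n)\le r.
\end{equation}

By \eqref{strict} we can fix $\kappa\in(0,1)$ with
\[
\bar F:=C_0\kappa^{n-\alpha}\int\varphi\le\eta/2.
\]
Let $s_*=\kappa^2\delta^2$, and take $N$ so large that $s_*\ge4r^2$. Define
$F_i=F$ for $s\le s_*$. For $s\ge s_*$, let $F_i$ be the bounded solution of
$\partial_sF_i=\frac12\tr(a_i\partial_{xx}F_i)$ with
$F_i(s_*,\cdot)=F(s_*,\cdot)$. We have
\[
F(s_*,\delta\xi)=r\delta^2\,C_0\sum_{y\in\Z^n}\Phi(\kappa^2,\xi-y).
\]
This is $r\delta^2$ times a continuous $\Z^n$-periodic function that has mean
$\bar F$ and does not depend on $N$. The heat flow on the torus converges
exponentially to the mean, so
\begin{equation}\label{mix}
|F_i(s,x)-r\delta^2\bar F|\le C'_\eta r\delta^2e^{-cs/\delta^2}
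\qquad(s\ge s_*).
\end{equation}

Now set
\[
W_i(t,x)=\sum_{l=1}^{N-1}F_i(t_l+3r^2-t,\,x).
\]
Then $A_iW_i\le0$ and $W_i(1,\cdot)=0$, and $W_i\ge-f_N$ by \eqref{cover}.
The time arguments in the sum are $\delta^2$ apart. Terms with argument at
most $s_*$ do not depend on $i$, and at $t=0$ all arguments exceed $s_*$.
Summing \eqref{mix} therefore gives
\[
|W_i-W_j|\le C_\eta r\delta^2,\qquad
W_i(0,\cdot)\le r\bar F+C_\eta r\delta^2\le\eta r
\]
for large $N$. If $k\ge C_\eta r\delta^2$, the vector
$(-W_1,\dots,-W_m,-W_1)$ is thus a subsolution of \eqref{SW}, and the claim
follows by comparison.
\end{proof}

The two lemmas give the lower bound with an obstacle depending on $k$. A
localization removes this dependence.

\begin{theorem}\label{lower}
Assume \eqref{pure}, and let $\alpha\in[n\lambda/\Lambda,n)$ be as in
Proposition \ref{selfsim}. There are $c,k_0>0$ and an obstacle $f$, with
$|f|_1\le3$ and $f(1,\cdot)=0$, such that
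\[
\sup_{x\in\R^n}(v_i-u)(0,x)\ge ck^{\frac{\alpha+2}{3\alpha+2}}
\qquad\text{for all }0<k\le k_0,\quad i\in\bar\I.
\]
\end{theorem}

\begin{proof}
Write $\delta_J,r_J$ for the parameters belonging to $N=4^J$, $J\ge1$, and
take $\eta=c_1/2$. For small $k$, let $J$ be the least integer with
$C_\eta r_J\delta_J^2\le k$. Minimality gives $k\le C\delta_J^{3+2/\alpha}$,
that is, $r_J\ge ck^{\beta(\alpha)}$. By Lemmas \ref{free} and \ref{costly},
the solutions with obstacle $f_{4^J}$ satisfy
\begin{equation}\label{gap}
(v_i-u)(0,x)\ge c_1r_J/2\qquad\text{for every }x\in\R^n.
\end{equation}

Choose points $x_J\to\infty$ and $1$-Lipschitz functions
$\zeta_J:\R^n\to[0,1]$ with disjoint supports, such that $\zeta_J=1$ on the
ball of radius $1/r_J$ about $x_J$. Put
\[
f=\sum_J\zeta_Jf_{4^J}=\inf_J\zeta_Jf_{4^J}.
\]
Then $-1\le f\le0$ and $|f|_1\le3$. The function
\[
\Gamma(t,x)=\min\big\{1,\ r_J^2\big(|x-x_J|^2+n\Lambda(1-t)\big)\big\}
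\]
satisfies $A_i\Gamma\le0$ for all $i$, and $|f-f_{4^J}|\le\Gamma$.
Subtracting $\Gamma$ from $u$, or from every component of $v$, therefore
turns a solution for either obstacle into a subsolution for the other. By
comparison, replacing $f_{4^J}$ with $f$ changes $u(0,x_J)$ and $v_i(0,x_J)$
by at most $n\Lambda r_J^2$ each. For small $k$, \eqref{gap} gives
$(v_i-u)(0,x_J)\ge c_1r_J/4$ for the obstacle $f$.
\end{proof}

\begin{corollary}\label{sharp}
Let $n\ge2$. The supremum of the exponents $\beta$ such that
$|v_1-u|_0=O(k^\beta)$ as $k\to0$, for every problem in $\R^n$ satisfying
Assumption \ref{A}, equals
\[
\frac{n+2}{3n+2}.
\]
For $n\ge3$ it is a maximum. Every larger exponent fails for a problem with
$m=2$, $a_1=I$, $a_2=\Lambda I$ for some $\Lambda\in(1,2]$, and $b_i=0$,
$L_i=0$, $U=0$.
\end{corollary}

\begin{proof}
Theorem \ref{upper} gives every exponent below $\beta(n)$, and $\beta(n)$
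itself if $n\ge3$. If $\beta>\beta(n)$, choose $\Lambda\in(1,2]$ with
$\beta(n/\Lambda)<\beta$. Then $\beta(\alpha)\le\beta(n/\Lambda)<\beta$, and
Theorem \ref{lower} applies.
\end{proof}

\section{Inactive obstacles and variable coefficients}

We first show that the exponents below $1/2$ in Corollary \ref{sharp} are due
to the obstacle. The proof applies the argument of \cite{BJ} on dyadic time
intervals.

\begin{proposition}\label{inactive}
Let Assumption \ref{A} hold, and suppose that $u<f$ in $Q_T$. Then
$0\le v_i-u\le Ck^{1/2}$ for $0<k\le1$, with $C=C(n,M,T)$.
\end{proposition}

\begin{proof}
The function $u$ solves $\min_i(A_iu+L_i)=0$. By the Evans--Krylov theorem
\cite{Krylov87}, a bounded solution of such a uniformly parabolic equation
with constant coefficients in a unit cylinder is classical. Its derivatives
$\partial_t$ and $\partial_{xx}$ have interior bounds depending only on its
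supremum, the dimension, the ellipticity and the size of the coefficients.
Applying this to $s^{-1/2}[u(t_0+st,x_0+\sqrt s\,x)-u(t_0,x_0)]$ with
$s=T-t_0$, we get
\begin{equation}\label{EK}
|\partial_tu|+|\partial_{xx}u|\le C(T-t)^{-1/2}.
\end{equation}

Let $X$ be a Brownian motion started at $0$, with drift $b_1$ and covariance
$a_1$. Let $\tau$ be independent of $X$, with a smooth density supported in
$(\frac12,1)$. For $t\le T-\e^2$ put
\[
P_\e\phi(t,x)=\mathbf E\big[\phi(t+\e^2\tau,x+X_{\e^2\tau})+L_1\e^2\tau\big].
\]
Up to an additive constant, this is convolution with a smooth probability
kernel of parabolic scale $\e$. From $A_iv_i+L_i\ge0$ and $|v_i-v_1|\le k$ we
obtain
\[
v_1\le P_\e v_1,\qquad A_iP_\e v_1+L_i\ge-Ck\e^{-2}.
\]

Let $e(s)=\sup_{[T-s,T]\times\R^n}(v_1-u)$. For $k^2\le s\le T/2$ take
$\e^2=\frac12k^{1/2}s^{3/4}\le s/2$. By \eqref{EK} and It\^o's formula,
$P_\e v_1\le u+e(s)+C\e^2s^{-1/2}$ at time $T-s$. Comparison for the equation
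without obstacle on $[T-2s,T-s]$ gives
\[
e(2s)\le e(s)+C\e^2s^{-1/2}+Cks\e^{-2}\le e(s)+Ck^{1/2}s^{1/4}.
\]
For $s\le\min\{2k^2,T\}$, Proposition \ref{known} gives
$e(s)\le C\sqrt s\le Ck$. Summing over $s=2^{-j}T$ yields
$e(T)\le Ck^{1/2}$.
\end{proof}

The examples of Section 3 have different diffusion matrices, as allowed in
Section 4 of \cite{Huang}. In the semilinear problem of that paper, the modes
are instead
\begin{equation}\label{semi}
a_i=\sigma\sigma^T,\qquad b_i=b-q_i,\qquad L_i=L(\cdot,\cdot,q_i),
\end{equation}
where $L$ is the Legendre transform of the Hamiltonian $H$ and $(q_i)$ is
dense in a compact set containing the optimal controls. Write $u^m$ for the
solution of \eqref{VI} with the first $m$ modes. For completeness we check
that $1/3$ is optimal here. The example is a tracking problem with fixed
costs, and its cube-root scaling is familiar in that subject; see \cite{CRT}.

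\begin{proposition}\label{variable}
Let $n=1$, $\sigma=\sqrt2$, $b(x)=\sin x$, $U=0$ and $f=1$, and let $(q_i)$
be dense in a compact set containing $[-1,1]$. There is a smooth Hamiltonian
$H(x,p)$, convex and coercive in $p$ and with $\partial_xH$ bounded, such
that the modes \eqref{semi} satisfy
\[
\liminf_{m\to\infty}(v_1-u^m)(0,0)\ge ck^{1/3}\qquad\text{for all small }k.
\]
\end{proposition}

\begin{proof}
Take $H_1\in C_c^\infty(\R)$ with $H_1(p)=p$ on $[-2,2]$. Take a smooth $H_0$
that vanishes on $[-1,1]$, satisfies $H_0''\ge|H_1''|$, and has constant
positive second derivative for $|p|\ge2$. Then $H=H_0(p)+H_1(p)\sin x$ has
the stated properties, and
\[
L(x,q)\ge|q-\sin x|,\qquad L(x,\sin x)=0.
\]
Comparison with functions of $t$ alone gives
$0\le u^m\le T\sup_x\min_{i\le m}L(x,q_i)$, which tends to $0$.

Write $k=\e^3/8$, $y_i=(\sin x-q_i)/\e$ and $E(y)=-e^{-y^2}$. The function
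\[
Y(t,x)=\tfrac12(T-t)+\tfrac18\big(1-e^{-4(T-t)}\big)\cos2x
\]
solves $\partial_tY+\partial_{xx}Y=-\cos^2x$. Put
$w_i=\frac{\e}{16}Y+kE(y_i)-\e^2(T-t)$. Since $b_i=\e y_i$,
$L_i\ge\e|y_i|$, $|\partial_xw_i|\le C\e$ and $|E'|\le1$, we have
\[
A_iw_i+L_i\ge\e\Big[\big(\tfrac18E''(y_i)-\tfrac1{16}\big)\cos^2x
+(1-C\e)|y_i|\Big].
\]
Now $E''\ge\frac12$ on $[-\frac12,\frac12]$ and $E''\ge-2$ everywhere. Hence
the bracket is nonnegative for small $\e$, uniformly in $i$. Moreover
$|w_i-w_j|\le k$, $w_i\le1$ and $w_i(T,\cdot)\le0$. So
$(w_1,\dots,w_m,w_1)$ is a subsolution of \eqref{SW}, and
$v_1(0,0)\ge\e T/32-k-\e^2T\ge ck^{1/3}$ for every $m$.
\end{proof}

\section{Conclusion}

For constant, uniformly parabolic coefficients and parabolically Lipschitz
data, the critical exponent of the variant switching approximation is
$(n+2)/(3n+2)$ in every dimension $n\ge2$ (Theorems \ref{upper} and
\ref{lower}). The general estimate \eqref{third} is the same with and without
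an obstacle, but in this class the obstacle makes the worst-case convergence
strictly slower as soon as $n\ge3$. Our lower bounds concern the switching
approximation. They do not imply that the orders $1/4$ and $1/10$ obtained in
\cite{Huang} for the splitting scheme are optimal.

The exponent $\beta(n)$ is optimal over the class, and we have not determined
the rate of each individual system. For a fixed system \eqref{pure} with
$n\ge3$, the worst case over obstacles has an exponent between $\beta(n)$ and
$\beta(\alpha)$. It would be interesting to know whether it equals
$\beta(\alpha)$ when there are two modes and $\alpha>2$. The case of
degenerate constant coefficients is also left open, since the proof of
Lemma~\ref{moll} inverts each operator $A_i$.

\appendix
\section{Proof of Lemma \ref{moll}}

Estimate \eqref{m1} follows from
$A_iV_j+L_i=R_j*\mu_i+(A_iR_j)*(v_1-v_i)$ and $\int|A_iR_j|\le C\e_j^{-2}$.
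We turn to \eqref{m2} and \eqref{m3}.

\medskip\noindent\emph{Step 1: two kernel estimates.} For $0\le l\le j$, and
uniformly for $\Theta$ in a bounded subset of the Schwartz space,
\begin{equation}\label{ker}
K_j*K_l\le CK_l,\qquad |R_j*\Theta_l-\Theta_l|\le C(\e_j/\e_l)^4K_l.
\end{equation}
By scaling we may take $l=0$, defining $R_0$ by the same formula as $R_j$.
Note that $|R_j|\le CK_j$ and that $K(z)$ is comparable to
$(1+\|z\|)^{-n-7}$. Fix $z$ and let $\Omega=\{y:\|y\|<(1+\|z\|)/2\}$. Then
\[
K(z-y)\le CK(z)\quad(y\in\Omega),\qquad
K_j(y)\le C\e_j^5K(z)\quad(y\notin\Omega),
\]
which proves the first estimate.

For the second, let $T_z(y)$ be the Taylor polynomial at $0$ of
$y\mapsto\Theta(z-y)$ of parabolic degree $3$, where time has degree $2$. Its
nonconstant monomials are either odd in some variable or squares of a spatial
coordinate. The kernel $R_j$ has mass $1$ and annihilates both kinds, the
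latter because $\frac43-\frac13\cdot4=0$. Thus $\int R_jT_z=\Theta(z)$. By
Taylor's theorem and the rapid decay of the derivatives of $\Theta$,
\[
|\Theta(z-y)-T_z(y)|\le C\|y\|^4K(z)\quad(y\in\Omega),\qquad
|T_z(y)|\le C\|y\|^4K(z)\quad(y\notin\Omega).
\]
Consequently,
\[
|R_j*\Theta-\Theta|(z)
\le CK(z)\Big(\int\|y\|^4K_j(y)\,dy+\e_j^5\int|\Theta|\Big)
\le C\e_j^4K(z).
\]

\medskip\noindent\emph{Step 2: frequency decomposition.} Let $\phi$ be a real
Schwartz function on $\R^{1+n}$ whose Fourier transform has compact support
and equals $1$ near the origin. Put $\psi=\phi-\phi_{-1}$, so that
$\psi_l=\phi_l-\phi_{l-1}$. For $l\ge1$ define $\Theta^{i,l}$ by
\[
\widehat{\Theta^{i,l}}(\tau,\xi)=
\frac{\widehat\psi(\tau,\xi)}
{\mathrm i\tau-\frac12\xi\cdot a_i\xi+\mathrm i\e_lb_i\cdot\xi}.
\]
The support of $\widehat\psi$ is compact and avoids the origin. By
Assumption~\ref{A}, the denominator is bounded away from zero there,
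uniformly in $i$ and $l$. The functions $\Theta^{i,l}$ therefore lie in a
bounded subset of the Schwartz space that depends only on $n$ and $M$, and
they have integral zero. Since $\psi_l=\e_l^2A_i(\Theta^{i,l}_l)$,
\begin{equation}\label{invert}
\psi_l*v_i=\e_l^2\,\Theta^{i,l}_l*\mu_i.
\end{equation}
Fix $j\ge1$ and write $v_1=v^\flat+v^\sharp$, where
\[
v^\flat=\phi_j*v_1=\phi*v_1+\sum_{l=1}^j\psi_l*v_1.
\]

\medskip\noindent\emph{Step 3: low frequencies.} Let $q\in\{j,j+1\}$ and
$1\le l\le j$. For every $i\in\I$, \eqref{invert} gives
\[
\psi_l*v_1=\e_l^2\,\Theta^{i,l}_l*\mu_i+\psi_l*(v_1-v_i).
\]
Apply \eqref{ker} to $\Theta^{i,l}$, to $\psi$, and to their first
derivatives in $x$. The function $E_l=R_q*\psi_l*v_1-\psi_l*v_1$ then
satisfies
\[
|E_l|+\e_l|\partial_xE_l|\le C(\e_j/\e_l)^4(\e_l^2g_{i,l}+k).
\]
As $i$ is arbitrary, \eqref{gsmooth} allows us to replace $g_{i,l}$ by $g_l$.
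The kernel $R_q*\phi-\phi$ and its gradient in $x$ have integral zero and are
bounded by $C\e_j^4K$. By \eqref{global}, their convolutions with $v_1$ are
bounded by $C\e_j^4$. Since
$\e_j^2h_j=\e_j^4+\sum_{l=1}^j(\e_j/\e_l)^4\e_l^2g_l$, summation gives
\begin{equation}\label{low}
|R_q*v^\flat-v^\flat|+\e_j|\partial_x(R_q*v^\flat-v^\flat)|
\le C(\e_j^2h_j+k).
\end{equation}

\medskip\noindent\emph{Step 4: high frequencies.} By \eqref{global},
$|\phi_l*v_i-v_i|\le C\e_l$. Hence $|\psi_l*v_i|\le C\e_l$ and
$v_i-\phi_j*v_i=\sum_{l>j}\psi_l*v_i$. This last function differs from
$v^\sharp$ by at most $Ck$. With \eqref{invert} we obtain, for every
$i\in\I$,
\begin{equation}\label{high}
|v^\sharp|\le Ck+C\sum_{l>j}\min\{\e_l,\e_l^2g_{i,l}\}.
\end{equation}
By \eqref{ker}, $K_j*g_{i,l}\le Cg_{i,j}$ for $l>j$. Convolving \eqref{high}
with $K_j$ and then minimizing over $i$, we get
\begin{equation}\label{avg}
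K_j*|v^\sharp|\le C(k+\e_j^2h_j).
\end{equation}
At a given point, choose $i$ to minimize $g_{i,j}$. Then \eqref{gprop} and
$\nu\ge n$ give $\e_l^2g_{i,l}\le C\e_l^{-\nu}\omega_j^{\nu+1}$ for $l>j$.
Splitting the sum in \eqref{high} according to whether $\e_l\le\omega_j$, we
find
\begin{equation}\label{point}
|v^\sharp|\le C(k+\omega_j).
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.} We have
\begin{align*}
V_j-V_{j+1}&=(R_j*v^\flat-v^\flat)-(R_{j+1}*v^\flat-v^\flat)
+(R_j-R_{j+1})*v^\sharp,\\
V_j-v_1&=(R_j*v^\flat-v^\flat)+R_j*v^\sharp-v^\sharp,
\end{align*}
and $|R_q|+\e_j|\partial_xR_q|\le CK_j$ for $q\in\{j,j+1\}$. The first
identity, \eqref{low} and \eqref{avg} give \eqref{m2}. The second identity,
\eqref{low}, \eqref{avg} and \eqref{point} give \eqref{m3}, because
$\e_j^2h_j=\omega_j(\omega_j/\e_j)^\nu\le C\omega_j$. \qed

\end{document}
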